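\documentclass[letterpaper, 10 pt, conference, twoside]{ieeeconf}
\usepackage{amssymb,amsmath,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{\LARGE \bf Near-optimal sample complexity of computing polyhedral invariant sets of black-box switched linear systems with a continuum of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many noise-free state--successor pairs are needed to compute an exactly invariant polytope of a black-box switched linear system in $\mathbb{R}^n$. The modes are hidden, are drawn independently, and may form a continuum. We assume that a draw falls within distance $\delta$ of any given mode with probability at least $1/M$, and that the system has a small stability margin $\epsilon$ and a bounded overshoot. For fixed $n\ge 2$, $M\ge 8n$ and $\delta$ at most a small multiple of $\epsilon$, the minimax sample size under uniform sampling is $M\min\{1+M\delta/\epsilon,\ \epsilon^{-(n-1)}\}$, up to a factor $O(\log M)$. The geometric algorithm of Wang and Jungers, run with a small inflation, attains the second term. A new algorithm attains the first term, even when the modes cannot be identified. Under a slightly stronger condition on $\delta$, its sample size is nearly linear in $n$. For systems that are Lipschitz in $d$ hidden parameters with a density bounded below, the optimal exponent of $1/\epsilon$ is $d+\min\{d,n-1\}$. When $M\ge\delta^{-2n}$, adaptive experiments replace the exponent $n-1$ by one between $(n-1)/2$ and $(n+1)/2$.
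\end{abstract}

\section{Introduction}
A switched linear system evolves at each step according to one matrix, called a mode, taken from a given set. The set is finite for systems with logic-based switching. It is a continuum when the system has uncertain or time-varying parameters. In both cases, safety and stability under arbitrary switching are usually established by exhibiting an invariant set \cite{BM08,J09}. Polytopes are a natural choice, because every stable system has an invariant polytope, and one can be built by forward iteration when the modes are known \cite{P96,GP13}.

When the modes are unknown, one has to work from observations. Kenanian et al.\ \cite{KBJT19} derived probabilistic stability guarantees from uniformly sampled snapshots, using quadratic Lyapunov functions. Their approach has been refined \cite{BJW21} and extended to polynomial functions \cite{RWJ21}, noisy data \cite{BWJ23} and adaptive sampling \cite{VBJ25}. Wang and Jungers \cite{WJ20} gave a geometric algorithm that builds a polytope directly from the snapshots, and studied its approximate invariance. For a tight guarantee, these methods require a sample size that grows exponentially with the dimension. Such bounds are sufficient conditions for particular algorithms, so they do not tell whether the cost is due to the method or to the problem. The same question is behind the recent comparison of direct and identification-based methods in \cite{VBJ26}.

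With finitely many modes and exact data, the exponential cost can be avoided by identifying the modes. This is a mixed linear regression problem, see \cite{CLS20,MLR26}. Identification is fragile, however. We will see that if the modes are resolved only up to a small distance $\delta$, then even infinitely many data may leave a model error of order $M\delta$, where $M$ is the effective number of modes. Direct methods are needed most in this situation, which the finite-mode guarantees above do not cover.

We determine the sample complexity of the problem of \cite{WJ20}, up to a logarithmic factor, over the whole range from exact finite models to a continuum of modes. Throughout, the data are noise-free, the modes are drawn independently, the system has margin $\epsilon$ and bounded overshoot, and $\delta$ is small compared with $\epsilon$. There are three contributions. First, we give an algorithm that returns an exactly invariant polytope from about $M(1+M\delta/\epsilon)$ snapshots, without identifying the modes. Second, we prove that in fixed dimension no algorithm does better than the best of this one and the geometric algorithm. In particular, the factor $\epsilon^{-(n-1)}$ is unavoidable once $M\delta\ge\epsilon^{2-n}$. For very large $M$, adaptive experiments can at best halve its exponent. Third, we find the optimal exponent for systems with $d$ hidden parameters.

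Some of the tools come from statistics. Recovering the law of a random regression coefficient by Radon inversion goes back to \cite{BFH96,HKM10}, multiscale tests for that model appear in \cite{DEPS19}, and Fourier transforms of residuals are used in \cite{CLS20}. Our excitation assumption is a one-scale version of the standardness condition in support estimation \cite{CF97}. The lower bounds apply Le Cam's two-point method \cite{T09} to new pairs of stable systems.

Section \ref{sec:pre} states the problem and the main theorem. Section \ref{sec:method} presents the algorithms, and Section \ref{sec:lower} the lower bounds. Parameter-varying systems are treated in Section \ref{sec:lpv}.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_1,\dots,e_n$ for the standard basis, $\mathbb{B}_n$ for the unit ball, and $\mu$ for the uniform probability measure on the unit sphere $\mathbb{S}_{n-1}$. A C-polytope $S$ is a bounded convex polytope with the origin in its interior. Its vertex set is $\mathcal{V}(S)$ and its gauge is $\|\cdot\|_S$. We put $X:=\conv\{\pm e_1,\dots,\pm e_n\}$, so that $n^{-1/2}\mathbb{B}_n\subseteq X\subseteq\mathbb{B}_n$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$ and on the overshoot $\Gamma$ defined below.

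\section{Preliminaries and problem statement}\label{sec:pre}
Let $n\ge2$, let $\A\subset\mathbb{R}^{n\times n}$ be compact, and consider
\begin{align}\label{eqn:sys}
x(t+1)=A(t)x(t),\quad A(t)\in\A.
\end{align}
A set $S$ is \emph{invariant} if $AS\subseteq S$ for all $A\in\A$. We fix $\Gamma\ge2$ and say that the system has \emph{margin} $\epsilon\in(0,1/2]$ if
\begin{align}\label{eqn:margin}
\|A_k\cdots A_1\|\le\Gamma(1-\epsilon)^k
\end{align}
for all $k$ and all $A_1,\dots,A_k\in\A$. Every system with joint spectral radius below one satisfies (\ref{eqn:margin}) for some $\Gamma$ and $\epsilon$. Let $\|x\|_*$ be the supremum of $(1-\epsilon)^{-k}\|A_k\cdots A_1x\|$ over all products of length $k\ge0$. This norm satisfies
\begin{align}\label{eqn:norm}
\|x\|\le\|x\|_*\le\Gamma\|x\|,\quad \|Ax\|_*\le(1-\epsilon)\|x\|_*
\end{align}
for all $A\in\A$. It is used only in the proofs.

The set $\A$ is the support of an unknown probability measure $\pi$. We observe $N$ snapshots $(x_i,y_i)$ with $y_i=A_ix_i$, where all $x_i\sim\mu$ and $A_i\sim\pi$ are independent. The matrices $A_i$ are not observed. Invariance concerns every mode, so the data must excite every mode, at least approximately.

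\begin{definition}
Given $M\ge2$ and $\delta\ge0$, the measure $\pi$ is \emph{$(M,\delta)$-exciting} if $\pi(\{B:\|B-A\|\le\delta\})\ge1/M$ for all $A\in\A$.
\end{definition}

The model of \cite{WJ20}, with $M$ equally likely modes, is $(M,0)$-exciting. If each of these modes is subject to a random perturbation of norm at most $\delta/2$, it is $(M,\delta)$-exciting. A maximal subset of $\A$ with pairwise distances larger than $2\delta$ has at most $M$ points. This gives the following covering property:
\begin{itemize}
\item[(P)] There are at most $M$ balls, each of probability at least $1/M$, such that every $A\in\A$ is within $3\delta$ of all the points of one of them.
\end{itemize}

\begin{definition}
Let $\mathcal{P}(M,\delta,\epsilon)$ be the class of $(M,\delta)$-exciting measures whose support has margin $\epsilon$. The \emph{sample complexity} $N^*$ is the smallest $N$ for which some algorithm returns, for every $\pi$ in this class, an invariant C-polytope with probability at least $3/4$. The algorithm may be randomized, and it knows $n,\Gamma,M,\delta$ and $\epsilon$.
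\end{definition}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
For every $n\ge2$ and $\Gamma\ge2$ there are $c,C>0$ such that the following holds. Let $0<\epsilon\le c$, $0\le\delta\le c\epsilon$ and $M\ge8n$, and define
\begin{align}
\Phi:=M\min\Big\{1+\frac{M\delta}{\epsilon},\ \epsilon^{-(n-1)}\Big\}.
\end{align}
Then $c\,\Phi\le N^*\le C\,\Phi\log M$. The lower bound also holds for any other choice of initial states that is made before the experiments.
\end{theorem}

There are thus three regimes. Up to the logarithm, the sample complexity is $M$ when $M\delta\le\epsilon$, it is $M^2\delta/\epsilon$ when $\epsilon\le M\delta\le\epsilon^{2-n}$, and it is $M\epsilon^{-(n-1)}$ beyond. A condition of the form $\delta=O(\epsilon)$ is necessary, see Remark \ref{rem:sharp}. Once $M\delta$ is large compared with $\epsilon$, no amount of data identifies the model to within the margin.

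\begin{proposition}\label{prop:ident}
The class $\mathcal{P}(M,\delta,\epsilon)$ contains two measures that give the same law of $Ax$ for every $x$, while the convex hulls of their supports are at Hausdorff distance at least $r:=\min\{1/2,M\delta/4\}$.
\end{proposition}
Proof: Let the modes vanish outside the leading $2\times2$ block. Let this block be $r$ times a uniform rotation in the first system, and $r$ times a uniform reflection in the second. In both cases $Ax$ is uniform on the same circle. Each support is a circle of radius $r$, so both measures are in the class. If $O$ is a planar rotation and $Z$ is a linear combination of planar reflections, then $\mathrm{tr}(O^T(rO-Z))=2r$. Hence $\|rO-Z\|\ge r$. $\Box$

\section{Data-driven computation of invariant polytopes}\label{sec:method}
This section proves the upper bound in Theorem \ref{thm:main}, with one algorithm for each term of the minimum.

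\subsection{The geometric algorithm}
Let $\lambda:=1-\epsilon/2$. We apply the iteration of \cite{WJ20} to the inflated successors $y_i/\lambda$, starting from $\tilde R_0=X$:
\begin{align}\label{eqn:geo}
\tilde R_{k+1}=\conv\Big(\tilde R_k\cup\Big\{\frac{\pm y_i}{\lambda\|x_i\|_{\tilde R_k}}\Big\}_{i=1}^N\Big).
\end{align}
The inflation lets a covering argument, similar to the one in \cite{WJ20}, give exact invariance.

\begin{proposition}\label{prop:geo}
Let $\pi\in\mathcal{P}(M,\delta,\epsilon)$ with $\delta\le\epsilon/(12\Gamma\sqrt n)$. Then (\ref{eqn:geo}) converges to a C-polytope $S$. If $N\ge CM\epsilon^{-(n-1)}\log(M/\epsilon)$, then $S$ is invariant with probability at least $3/4$.
\end{proposition}
Proof: By (\ref{eqn:norm}) and induction, $\tilde R_k\subseteq\{x:\|x\|_*\le\Gamma\}\subseteq\Gamma\mathbb{B}_n$. The numbers $1/\|x_i\|_{\tilde R_k}$ therefore increase to finite limits $s_i$, and $\tilde R_k$ converges to $S=\conv(X\cup\{\pm s_iy_i/\lambda\}_i)$. The gauges converge too, so $s_i=1/\|x_i\|_S$ and $\|y_i\|_S\le\lambda\|x_i\|_S$. Moreover, $\|z\|/\Gamma\le\|z\|_S\le\sqrt n\|z\|$ for all $z$.

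Put $\eta=\epsilon/(8\Gamma^2\sqrt n)$. Cover $\mathbb{S}_{n-1}$ by at most $C\eta^{-(n-1)}$ caps of diameter at most $\eta$ and measure at least $c\eta^{n-1}$. Consider all pairs made of a cap and a ball from (P). Some pair contains no $(x_i,A_i)$ with probability at most $CM\eta^{-(n-1)}\exp(-cN\eta^{n-1}/M)\le1/4$. Otherwise, for every $x\in\mathbb{S}_{n-1}$ and $A\in\A$ there is an $i$ with $\|x-x_i\|\le\eta$ and $\|Ax-y_i\|\le3\delta+\Gamma\eta$. Then
\begin{align*}
\|Ax\|_S&\le\lambda\|x\|_S+\sqrt n(3\delta+2\Gamma\eta)\\
&\le\lambda\|x\|_S+\epsilon/(2\Gamma)\le\|x\|_S.\quad\Box
\end{align*}

\subsection{A method based on frequencies}
The geometric algorithm waits until each mode has been seen near its worst initial state. The second method uses the snapshots of that mode from all initial states. Fix a unit vector $g$ and a candidate $w\in\mathbb{R}^n$. The residual $g^Ty_i-w^Tx_i$ equals $(A_i^Tg-w)^Tx_i$. If $w$ is close to $\A^Tg:=\{A^Tg:A\in\A\}$, then small residuals are slightly more frequent than distant modes can explain. We measure this excess with an oscillating function whose mean is negligible for distant modes. The sets $\A^Tg$ determine $\conv(\A x)$ for every $x$, so the estimates for different $g$ never have to be matched into matrices.

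\begin{definition}\label{def:kernel}
A \emph{kernel} with constants $K,R\ge1$ consists of a positive random variable $\zeta$ and an even $C^1$ function $\psi$ vanishing at infinity, with the following properties. Let $x\sim\mu$ be independent of $\zeta$, and put $\xi=\zeta e_1^Tx$ and $\kappa(s)=\E\psi(s\xi)$.
(i) $\mathbb{P}(|\xi|\le t)\le t$ for all $t\ge0$.
(ii) $\kappa\ge0$ everywhere, $\kappa\ge1$ on $[0,1]$, and $\kappa\le1/(8M)$ on $[R,\infty)$.
(iii) $\int_0^\infty|\psi'(t)|\sqrt{1+t}\,dt\le K$.
\end{definition}

\begin{lemma}\label{lem:kernel}
(i) There is a kernel with $\zeta=\sqrt n$, $R=2$, and $K$ depending only on $n$.
(ii) There is a kernel with $R=2\sqrt{\log(24M)}$ and $K\le C_0R^{3/2}$, where $C_0$ is an absolute constant.
\end{lemma}

The proof of Lemma \ref{lem:kernel} is in the appendix. Given a kernel, define
\begin{align}
\eta:=\frac{\epsilon}{16R\Gamma},\quad r_0:=\max\Big\{2\delta,\frac{\eta}{M}\Big\},\quad Q:=\frac{M^2r_0}{\eta}.
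\end{align}
We assume that $2\delta\le\eta$, so that $r_0\le\eta$ and $M\le Q\le M^2$. Let $\mathcal{R}$ be the set of scales $2^jr_0\le\eta$ with $j=0,1,\dots$. Let $G\subset\mathbb{S}_{n-1}$ be a finite $(\eta/\Gamma)$-net of the sphere, and let $W$ be a finite $(r_0/2)$-net of $\Gamma\mathbb{B}_n$. Draw independent copies $\zeta_i$ of $\zeta$. For $g\in G$, $w\in W$ and $r\in\mathcal{R}$, put
\begin{align}
\hat F_r(g,w):=\frac1N\sum_{i=1}^N\psi\Big(\frac{\zeta_i(g^Ty_i-w^Tx_i)}{r}\Big).
\end{align}
With the thresholds $\tau_r:=M^{-1}\sqrt{r/r_0}$, the accepted candidates are
\begin{align}\label{eqn:Wg}
W_g:=\{w\in W:\exists r\in\mathcal{R},\ \hat F_r(g,w)\ge\tau_r/2\}.
\end{align}
Several scales are used because a heavy cluster of modes near $w$ can make the finest statistic too noisy. Such a cluster is then detected at its own scale.

\begin{lemma}\label{lem:test}
Let $\pi$ be $(M,\delta)$-exciting with $2\delta\le\eta$, let $\beta\in(0,1)$, and suppose that
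\begin{align}\label{eqn:N}
N\ge400K^2Q\Big((4n+2)\log(2N+1)+\log\frac8\beta\Big).
\end{align}
Then, with probability at least $1-\beta$, the following hold for all $g\in G$ and $w\in W$.
(i) If $\dist(w,\A^Tg)\le r_0/2$, then $w\in W_g$.
(ii) If $\dist(w,\A^Tg)>R\eta$, then $w\notin W_g$.
\end{lemma}

The proof of Lemma \ref{lem:test} is in the appendix. We enclose the successors of a state $x$ in the polyhedron
\begin{align}\label{eqn:T}
T(x):=\bigcap_{g\in G}\Big\{y:g^Ty\le\max_{w\in W_g}w^Tx+\eta\|x\|\Big\},
\end{align}
and run the forward iteration with $T$ in place of the model, see Algorithm \ref{algo}.

\begin{algorithm}[h]
\caption{Invariant polytope from residual frequencies}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE $\{(x_i,y_i)\}_{i=1}^N$, $\Gamma,M,\delta,\epsilon$ and a kernel
\ENSURE A C-polytope
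\STATE Compute $W_g$ from (\ref{eqn:Wg}) for all $g\in G$;
\STATE Let $k\leftarrow0$ and $S_0\leftarrow X$;
\REPEAT
\STATE $S_{k+1}\leftarrow\conv\big(S_k\cup\bigcup_{v\in\mathcal{V}(S_k)}T(v)\big)$;
\STATE $k\leftarrow k+1$;
\UNTIL{$S_k=S_{k-1}$}
\STATE Return $S_k$.
\end{algorithmic}
\label{algo}
\end{algorithm}

\begin{theorem}\label{thm:freq}
Under the conditions of Lemma \ref{lem:test}, suppose that $\|A\|\le\Gamma$ for all $A\in\A$. With probability at least $1-\beta$, the following hold.
(i) If Algorithm \ref{algo} terminates, its output is invariant.
(ii) If (\ref{eqn:margin}) holds, it terminates within $k^*:=\lceil(2/\epsilon)\log(\Gamma\sqrt n)\rceil$ iterations.
\end{theorem}
Proof: On the event of Lemma \ref{lem:test}, we claim that
\begin{align}\label{eqn:encl}
\A x\subseteq T(x)\subseteq\conv(\A x)+8R\eta\|x\|\mathbb{B}_n.
\end{align}
We may take $\|x\|=1$. For $g\in G$, every $A^Tg$ is within $r_0/2\le\eta$ of a point of $W$, and this point is accepted. This gives the first inclusion.

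For the second, let $y\in T(x)$ be at distance $\Delta>0$ from its projection $y_0$ on $\conv(\A x)$. Put $g_0=(y-y_0)/\Delta$ and choose $g\in G$ with $\|g-g_0\|\le\eta/\Gamma$. Then $g^Tg_0\ge1/2$. For all $A\in\A$ we have $g_0^T(Ax-y_0)\le0$ and $\|Ax-y_0\|\le2\Gamma$, so $g^T(Ax-y_0)\le2\eta$. By (\ref{eqn:T}) and Lemma \ref{lem:test}(ii),
\begin{align*}
\Delta/2\le g^T(y-y_0)\le2\eta+R\eta+\eta\le4R\eta,
\end{align*}
which proves (\ref{eqn:encl}). In particular, every $S_k$ is a C-polytope.

(i) At termination, $\A v\subseteq T(v)\subseteq S_k$ for every vertex $v$ of $S_k$. Invariance follows by convexity.

(ii) By (\ref{eqn:norm}) and (\ref{eqn:encl}), $\|y\|_*\le(1-\epsilon/2)\|x\|_*$ for all $y\in T(x)$. Call a vertex of $S_k$ new if $k=0$ or if it is not in $S_{k-1}$. A vertex $v$ of $S_k$ that is not new is a vertex of $S_{k-1}$, so $T(v)\subseteq S_k$. Hence every new vertex of $S_{k+1}$ lies in $T(v)$ for a new vertex $v$ of $S_k$. By induction, the new vertices of $S_k$ satisfy $\|v\|_*\le\Gamma(1-\epsilon/2)^k$. For $k=k^*$ they would lie in $n^{-1/2}\mathbb{B}_n\subseteq X$, so there are none. $\Box$

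Part (i) does not assume stability, so termination is itself a certificate. Inserting the two kernels of Lemma \ref{lem:kernel} in (\ref{eqn:N}), and using $Q\le M(1+32R\Gamma M\delta/\epsilon)$ and $Q\le M^2$, we obtain the following sample sizes.

\begin{corollary}\label{cor:freq}
Let $\pi\in\mathcal{P}(M,\delta,\epsilon)$. Algorithm \ref{algo} returns an invariant C-polytope with probability at least $1-\beta$ in each of the following cases.

(i) The first kernel is used, $\delta\le\epsilon/(64\Gamma)$, and
\begin{align*}
N\ge CM(1+M\delta/\epsilon)\log(M/\beta).
\end{align*}

(ii) The second kernel is used, $\delta\le\epsilon/(64\Gamma\sqrt{\log(24M)})$, and, for an absolute constant $C_1$,
\begin{align*}
N\ge C_1\,nM(1+\Gamma M\delta/\epsilon)(\log M)^2\log(nM/\beta).
\end{align*}
\end{corollary}

Proof of the upper bound in Theorem \ref{thm:main}: If $1+M\delta/\epsilon\le\epsilon^{-(n-1)}$, use Corollary \ref{cor:freq}(i) with $\beta=1/4$. Otherwise $1/\epsilon\le1+M$, so $\log(M/\epsilon)\le3\log M$, and Proposition \ref{prop:geo} applies. $\Box$

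\begin{remark}
The sample size in Corollary \ref{cor:freq}(ii) is nearly linear in $n$. The running time is not, because the nets $G$ and $W$ have exponential size. All results in this paper concern the number of samples.
\end{remark}

\section{Lower bounds on the sample size}\label{sec:lower}
We construct two stable systems that produce almost the same data but share no invariant C-polytope. In this section $\epsilon\le1/80$, $\delta\le\epsilon$ and $\gamma:=1-4\epsilon$.

\subsection{Incompatible systems and masked modes}
The first two lemmas give incompatibility and stability.

\begin{lemma}\label{lem:two}
Let $u,v$ be unit vectors. Suppose one system has the mode $(1+\epsilon)vu^T$ and another has the mode $(1+\epsilon)uv^T$. If an algorithm returns an invariant C-polytope with probability at least $3/4$ for each of them, then the two laws of the data are at total variation distance at least $1/2$.
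\end{lemma}
Proof: The product of the two modes has the eigenvalue $(1+\epsilon)^2>1$, so no C-polytope is invariant for both systems. The event that the output is invariant for the first system thus has probability at least $3/4$ under the first law and at most $1/4$ under the second. $\Box$

\begin{lemma}\label{lem:stable}
Suppose each mode has the form $ub^T$ with $\|u\|=1$ and $\|b\|\le5/4$, and is labeled ordinary or exceptional. For any two modes $ub^T$ and $\bar u\bar b^T$, possibly equal, suppose that $|\bar b^Tu|\le1+2\epsilon$ if the first is ordinary and the second is exceptional, and that $|\bar b^Tu|\le\gamma$ otherwise. Then (\ref{eqn:margin}) holds with $\Gamma=2$.
\end{lemma}
Proof: The product of the modes $u_tb_t^T$, $t=1,\dots,k$, has norm $\|b_1\|\prod_{t<k}|b_{t+1}^Tu_t|$. Two consecutive factors cannot both exceed $\gamma$, so their product is at most $\gamma(1+2\epsilon)\le(1-\epsilon)^2$. The norm is therefore at most $\frac54(1+2\epsilon)(1-\epsilon)^{k-2}\le2(1-\epsilon)^k$. $\Box$

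For finite measures, let $H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and homogeneous, so it is subadditive when both measures are written as sums. For probability measures it is also subadditive over products, and $H$ bounds the total variation distance \cite[Sec.~2.4]{T09}. For two measures on matrices, $H_x^2$ denotes the value of $H^2$ on their images under $A\mapsto Ax$.

For $i\in\{1,2\}$, put $i'=3-i$, $B_i:=\gamma e_{i'}e_i^T$ and $\alpha_i(x):=\max_{j\ne i}|e_j^Tx|$. A unit vector with $\alpha_i(x)<t$ is within $2\sqrt n\,t$ of $e_i$ or $-e_i$. Hence, for $x\sim\mu$,
\begin{align}\label{eqn:alpha}
\mu(\alpha_i<t)\le Ct^{n-1},\qquad\E\,\alpha_i(x)^{-1/2}\le C.
\end{align}
Given $D\in(0,1/2]$, the \emph{mask} $m_i$ is the law of $B_i+se_{i'}e_j^T$. Here $j$ is uniform among the indices different from $i$, and $s$ is independent of $j$ with density
\begin{align}\label{eqn:f}
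f(s)=\frac1{4D}+c_f(\epsilon+|s|)^{-3/2},\quad|s|\le D.
\end{align}
The normalizing constant satisfies $c_f\ge\sqrt\epsilon/8$. All modes of the mask act on $e_i$ as $B_i$ does, but they spread the successors of the other states. The next lemma shows that this hides a more expansive mode, except from initial states close to $\pm e_i$.

\begin{lemma}\label{lem:mask}
Let $p>0$ and $x\in\mathbb{S}_{n-1}$. Let $\nu$ be the law of $e_{i'}b^T$, where $b$ is a random vector with $\|b-\gamma e_i\|\le6\epsilon$. Then $h:=H_x^2(m_i/4+p\nu,\ m_i/4)\le p$. If moreover $\alpha_i(x)\ge6\epsilon/D$ and $b^Tx$ has a density bounded by $\Lambda$, then
\begin{align*}
h\le Cp^2\epsilon\Lambda\,\alpha_i(x)^{-1/2}.
\end{align*}
\end{lemma}
Proof: The first bound follows from subadditivity. For the second, write $\alpha=\alpha_i(x)$. For all the modes involved, $Ax=B_ix+ze_{i'}$ with a scalar $z$. Under $\nu$, $z$ has a density $\varphi\le\Lambda$ supported in $[-6\epsilon,6\epsilon]$. Consider the part of $m_i/4$ given by an index $j$ that attains $\alpha$. On that interval, it gives $z$ a density
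\begin{align*}
q(z)\ge\frac{f(z/\alpha)}{4n\alpha}\ge\frac{\sqrt\epsilon}{32n\alpha}\Big(\frac{7\epsilon}{\alpha}\Big)^{-3/2}\ge\frac{c\sqrt\alpha}{\epsilon}.
\end{align*}
Hence $h\le\int(\sqrt{q+p\varphi}-\sqrt q)^2\le p^2\int\varphi^2/q$, which gives the bound. $\Box$

\subsection{Non-adaptive experiments}
Proof of the lower bound in Theorem \ref{thm:main}: Put $p=1/M$ and $U=M\delta/\epsilon$, and suppose first that $U\ge1$. Take $D=\min\{1/2,M\delta/(16n)\}$. Let $\nu_i$ be the law of $e_{i'}b^T$, with $b$ uniform in the ball of center $(1+\epsilon)e_i$ and radius $\delta/2$. Define
\begin{align}\label{eqn:pi}
\pi_i:=\frac{1-p}{2}(m_1+m_2)+p\nu_i,\quad i=1,2.
\end{align}

Both measures belong to $\mathcal{P}(M,\delta,\epsilon)$. Indeed, Lemma \ref{lem:stable} applies when the modes of $\nu_i$ are labeled exceptional. The support of $\nu_i$ has diameter $\delta$ and probability $1/M$. By (\ref{eqn:f}), the $\delta$-ball around a mode of a mask has probability at least $\frac1{4n}\min\{\frac{\delta}{4D},\frac12\}\ge\frac1M$.

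The remainders of $\pi_1$ and $\pi_2$ coincide once $m_1/4$, $m_2/4$ and $p\nu_i$ are removed. By subadditivity,
\begin{align*}
H_x^2(\pi_1,\pi_2)\le\sum_{i=1}^2H_x^2(m_i/4+p\nu_i,\ m_i/4).
\end{align*}
Lemma \ref{lem:mask} applies with $\Lambda=C/\delta$. Averaging over $x\sim\mu$ with (\ref{eqn:alpha}), and using $\epsilon/D=\max\{2\epsilon,16n/U\}$, we get
\begin{align}
\E H_x^2(\pi_1,\pi_2)&\le Cp(\epsilon/D)^{n-1}+Cp^2\epsilon/\delta\nonumber\\
&\le\frac CM\Big(\epsilon^{n-1}+\frac1U\Big)\le\frac C\Phi.\label{eqn:H}
\end{align}
If $U<1$, we use (\ref{eqn:pi}) with $m_i$ and $\nu_i$ replaced by point masses at $B_i$ and $(1+\epsilon)e_{i'}e_i^T$. These measures are in the class as well, and $H_x^2\le2/M\le4/\Phi$.

In both cases, the laws of $N$ snapshots are at total variation distance at most $\sqrt{CN/\Phi}$. Lemma \ref{lem:two} gives $N\ge c\Phi$.

Finally, let the unit vectors $x_1,\dots,x_N$ have any joint law that is independent of the modes. The class is preserved by $A\mapsto OAO^T$ for orthogonal $O$. After this change, the value of $H^2$ on the two laws of the data is at most $\sum_k\E H^2_{O^Tx_k}(\pi_1,\pi_2)$. The average of this sum over a uniform $O$ is at most $CN/\Phi$, so the same bound holds for some $O$. $\Box$

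\begin{remark}\label{rem:sharp}
The construction gives three further facts.

(i) If $\delta\ge5\epsilon$, then $N^*=\infty$. The point-mass version of (\ref{eqn:pi}) is then $(M,\delta)$-exciting for arbitrarily small $p>0$.

(ii) The iteration (\ref{eqn:geo}) needs $cM\epsilon^{-(n-1)}$ samples for every $\delta$, so it is near-optimal only in the third regime. For the point-mass version of $\pi_1$, it stays at the non-invariant set $X$ until the exceptional mode is drawn at a state with $\alpha_1(x)<2\epsilon$.

(iii) Deciding stability also needs $c\Phi$ samples. The measure $\frac{1-2p}2(m_1+m_2)+p\nu_1+p\nu_2$ is $(M,\delta)$-exciting and unstable. Its distance to $\pi_1$ obeys (\ref{eqn:H}), with an extra term $p^2\le2/\Phi$ for the change in the weight of the masks.
\end{remark}

\subsection{Adaptive experiments}
The exceptional modes above are visible from a small cap, which an adaptive experimenter could locate. Let $N^*_{\rm ad}$ be the sample complexity when each $x_i$ may depend on the previous snapshots. The modes remain hidden and independent. The upper bound below is a sampled version of Protasov's polytope approximation scheme \cite{P96}.

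\begin{theorem}\label{thm:ad}
Under the conditions of Theorem \ref{thm:main}, with a possibly smaller $c$,
\begin{align*}
N^*_{\rm ad}\le CM\epsilon^{-(n+1)/2}\log(M/\epsilon).
\end{align*}
If moreover $\delta>0$ and $M\ge\delta^{-2n}$, then $N^*_{\rm ad}\ge cM\epsilon^{-(n-1)/2}$.
\end{theorem}
Proof: For the upper bound, we use the following result \cite{BI75}: for $t\in(0,1)$, every convex body in $\mathbb{B}_n$ is within Hausdorff distance $t$ of a polytope with at most $Ct^{-(n-1)/2}$ vertices. Put $t=\epsilon/(6\Gamma)\ge3\delta$ and $Z_0=X$. Given the polytope $Z_k$, let $\varrho=\max_{z\in Z_k}\|z\|$. Observe $\ell$ successors of each vertex of $Z_k$, rescaling by homogeneity, and let $Y$ be their convex hull. Approximating $Y+2t\varrho\mathbb{B}_n$ to within $t\varrho$ gives a polytope $Z_{k+1}$ with at most $C\epsilon^{-(n-1)/2}$ vertices and
\begin{align*}
Y+t\varrho\mathbb{B}_n\subseteq Z_{k+1}\subseteq Y+3t\varrho\mathbb{B}_n.
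\end{align*}
By (\ref{eqn:norm}), each round multiplies $\max_{z\in Z_k}\|z\|_*$ by at most $1-\epsilon/2$. Thus $Z_{k^*}\subseteq Z_0$, and at most $C\epsilon^{-(n+1)/2}$ vertices are used in total. For $\ell=\lceil CM\log(M/\epsilon)\rceil$, every ball of (P) is drawn at every vertex with probability at least $3/4$. Then $\A Z_k\subseteq Z_{k+1}$ for all $k<k^*$, so $\conv(\bigcup_{k<k^*}Z_k)$ is invariant.

For the lower bound, a packing argument gives an even number $J$ of unit vectors $v_1,\dots,v_J$, with $J$ of order $\epsilon^{-(n-1)/2}$ and $|v_i^Tv_j|\le1-28\epsilon$ for $i\ne j$. Split the indices into pairs $\{i,i'\}$. Let $\pi_0$ be the law of $v_jb^T$, where $j$ is uniform and $b$ is independent and uniform in $\gamma\mathbb{B}_n$. Let $\nu_i$ be the law of $v_{i'}b^T$, with $b$ uniform in the ball of center $(1+\epsilon)v_i$ and radius $\delta/2$. Put $\pi_i=(1-p)\pi_0+p\nu_i$ with $p=1/M$. Lemma \ref{lem:stable} applies to $\pi_i$. The $\delta$-ball around a mode of $\pi_0$ has probability at least $c\delta^n/J\ge\delta^{2n}\ge1/M$. So all $\pi_i$ are in the class.

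We may reveal $(j,b^Tx)$ after an experiment at the unit vector $x$, since this pair determines the successor. Let $K_i(x)$ be the Kullback--Leibler divergence of its law under $\pi_0$ from its law under $\pi_i$. Since $\pi_i\ge(1-p)\pi_0$, we always have $K_i(x)\le2p$.

Suppose that $|v_i^Tx|\le1-7\epsilon$. Under $\nu_i$, the observation then has a density $\varphi\le C/\delta$ supported where $|b^Tx|\le\gamma-\epsilon$. On this set, its density under $\pi_0$ satisfies $q\ge c\epsilon^{(n-1)/2}/J$. Bounding the divergence by the $\chi^2$ divergence gives
\begin{align*}
K_i(x)\le2p^2\int\frac{\varphi^2}{q}\le\frac{Cp^2J}{\delta\epsilon^{(n-1)/2}}\le\frac pJ,
\end{align*}
where the last step uses $M\ge\delta^{-2n}$ and $\delta\le\epsilon\le c$. By the separation of the $v_i$, at most one index has $|v_i^Tx|>1-7\epsilon$. Hence $\sum_iK_i(x)\le3p$ for every $x$.

By the chain rule, the $J$ divergences for $N$ adaptive experiments sum to at most $3pN$. For some pair $\{i,i'\}$ they sum to at most $6pN/J$. By Pinsker's inequality, the laws of the data under $\pi_i$ and $\pi_{i'}$ are at total variation distance at most $\sqrt{6pN/J}$. Lemma \ref{lem:two} gives $N\ge MJ/24$. $\Box$

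\section{Application to parameter-varying systems}\label{sec:lpv}
Suppose the modes are $A(\theta)$, where $A(\cdot)$ is an unknown $L$-Lipschitz map on $[0,1]^d$. The parameter $\theta$ is hidden and is drawn from an unknown density that is at least $1/2$. The initial states are uniform. In this section the constants may also depend on $d$ and $L$.

\begin{theorem}\label{thm:lpv}
Fix $n\ge2$, $d\ge1$, $\Gamma\ge2$ and $L\ge9n$, and put $d^*:=d+\min\{d,n-1\}$. For $\epsilon\le c$, the sample complexity over all such systems with margin $\epsilon$ lies between $c\,\epsilon^{-d^*}/\log(1/\epsilon)$ and $C\epsilon^{-d^*}\log(1/\epsilon)$.
\end{theorem}
Proof: These systems are $(C\delta^{-d},\delta)$-exciting for every $\delta\in(0,1]$. The upper bound is Theorem \ref{thm:main} with $\delta=c\epsilon$.

For the lower bound, take the masks with $D=1/2$. Let $\Psi$ be a piecewise affine curve of matrices on $[0,1]$ that equals $B_1$ on $[0,1/4]$ and $B_2$ on $[3/4,1]$. In between, let it traverse the supports of the two masks and the segments from $0$ to $B_1$ and $B_2$. A path of length at most $4n$ does this, so $\Psi$ can be taken $8n$-Lipschitz. Let $\theta^{(1)}$ and $\theta^{(2)}$ be the centers of the slabs $\{\theta_1\le1/4\}$ and $\{\theta_1\ge3/4\}$ of the cube, and define
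\begin{align*}
A^{(i)}(\theta):=\Psi(\theta_1)+\max\{0,5\epsilon-\|\theta-\theta^{(i)}\|\}\,e_{i'}e_i^T.
\end{align*}
Both maps are $L$-Lipschitz. Lemma \ref{lem:stable} applies, with the modes for which the second term is nonzero labeled exceptional. The two systems also satisfy the hypothesis of Lemma \ref{lem:two}.

With probability $1/2$, let $\theta$ be uniform. Otherwise, draw it from a density on the middle slab whose image under $\Psi(\theta_1)$ is $(m_1+m_2)/2$. The laws of the modes then have the form
\begin{align*}
\pi_i=\pi_c+p\nu_i+p[B_{i'}],
\end{align*}
where $[B]$ is the point mass at $B$ and $p$ is of order $\epsilon^d$. The common part satisfies $\pi_c\ge\sum_i(m_i/4+[B_i]/16)$. The measure $\nu_i$ is the law of $B_i+te_{i'}e_i^T$, where $t\in[0,5\epsilon]$ has density at most $d/(5\epsilon)$.

The point masses contribute at most $Cp^2$ to $H_x^2(\pi_1,\pi_2)$. For the rest we use Lemma \ref{lem:mask} with $\Lambda=C/(\epsilon|e_i^Tx|)$. Since $\max\{|e_i^Tx|,\alpha_i(x)\}\ge n^{-1/2}$, we have $\epsilon\Lambda\alpha_i^{-1/2}\le C(\alpha_i^{-1/2}+|e_i^Tx|^{-1})$. With (\ref{eqn:alpha}) and $\mu(|e_i^Tx|\le t)\le\sqrt n\,t$, this gives
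\begin{align*}
\E H_x^2&\le Cp\epsilon^{n-1}+Cp^2+C\,\E\min\{p,\ p^2/|e_1^Tx|\}\\
&\le C\epsilon^{d+n-1}+C\epsilon^{2d}\log(1/\epsilon).
\end{align*}
Lemma \ref{lem:two} completes the proof. $\Box$

For example, take $n=8$, the largest dimension in the experiments of \cite{WJ20}, and one hidden parameter. The covering bound of Proposition \ref{prop:geo} is then of order $\epsilon^{-8}$, while about $\epsilon^{-2}$ snapshots are necessary and sufficient.

\section{Conclusions}
For independently drawn modes, exact measurements, bounded overshoot and fixed dimension, we have determined the number of snapshots needed to compute an invariant polytope, up to a logarithmic factor. The quantity $M\delta/\epsilon$ decides which method is best. When it exceeds $\epsilon^{-(n-1)}$, covering the sphere is near-optimal among non-adaptive designs. Below that level, a method based on frequencies needs fewer samples, even where the model cannot be identified. We have not closed the logarithmic gap in Theorem \ref{thm:main}, nor the gap of about $1/\epsilon$ in Theorem \ref{thm:ad}. An efficient implementation of Algorithm \ref{algo} in high dimension also remains open.

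\appendix
\textbf{Proof of Lemma \ref{lem:kernel}}: (i) Let $\zeta=\sqrt n$. For $n\ge3$, the density of $\xi$ is largest at zero, where it is less than $1/2$. For $n=2$, $\mathbb{P}(|\xi|\le t)=\arcsin(t/\sqrt2)/\arcsin(1)\le t$ for $t\le\sqrt2$. This proves property (i) of Definition \ref{def:kernel}.

Choose a smooth $\kappa\ge0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The function $z\mapsto\kappa(\|z\|)$ on $\mathbb{R}^n$ has a real, radial, Schwartz Fourier transform. Fourier inversion in polar coordinates gives
\begin{align*}
\kappa(\|z\|)=\int_0^\infty\phi(\omega)\,\E\cos(\omega\sqrt n\,z^Tx)\,d\omega,
\end{align*}
where $\phi$ is smooth on $[0,\infty)$ and decays rapidly with all its derivatives. Put $\psi(t)=\int_0^\infty\phi(\omega)\cos(\omega t)\,d\omega$. This function is even and $C^1$, it vanishes at infinity, and $\E\psi(s\xi)=\kappa(s)$. Since $\omega\phi(\omega)$ vanishes at zero, two integrations by parts give $|\psi'(t)|\le C\min\{1,t^{-2}\}$, with $C$ depending only on $n$. This proves property (iii).

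(ii) Let $\zeta$ be the norm of a standard Gaussian vector in $\mathbb{R}^n$. Then $\xi$ is standard normal, so property (i) holds. For $\psi(t)=3\cos(t)\exp(-t^2/(2R^2))$, a Gaussian integral gives
\begin{align*}
\kappa(s)=\frac{3}{\sqrt{1+s^2/R^2}}\exp\Big(-\frac{s^2}{2(1+s^2/R^2)}\Big)>0.
\end{align*}
For $s\le1$ this is at least $3/\sqrt{2e}>1$. For $s\ge R$ it is at most $3e^{-R^2/4}=1/(8M)$. Finally, $|\psi'(t)|\le3(1+t/R^2)e^{-t^2/(2R^2)}$ for $t\ge0$, which gives $K\le C_0R^{3/2}$. $\Box$

\textbf{Proof of Lemma \ref{lem:test}}: Let $P$ and $P_N$ be the law and the empirical law of the points $(\zeta_ix_i,\zeta_iy_i)\in\mathbb{R}^{2n}$. We use the relative Vapnik--Chervonenkis inequalities \cite[Thm.~5.1]{BBL05}. Suppose a class of sets cuts out at most $\Sigma$ subsets of any $2N$ points, and put $\chi=4\log(8\Sigma/\beta)/N$. Then, with probability at least $1-\beta$, every set $I$ in the class satisfies $P(I)-P_N(I)\le\sqrt{\chi P(I)}$ and $P_N(I)-P(I)\le\sqrt{\chi P_N(I)}$. These imply
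\begin{align}\label{eqn:vc}
|P_N(I)-P(I)|\le\sqrt{\chi P(I)}+\chi.
\end{align}
We apply this to intersections of two half-spaces, for which $\Sigma\le(2N+1)^{4n+2}$ by Sauer's lemma. By (\ref{eqn:N}), $\chi\le1/(100K^2Q)$. Since $Q\ge M\ge1/\tau_r$ and $r/\eta=Q\tau_r^2$, every $r\in\mathcal{R}$ satisfies
\begin{align}\label{eqn:chi}
K^2\chi\le\tau_r/100,\qquad K^2\chi\,r/\eta\le\tau_r^2/100.
\end{align}

Assume (\ref{eqn:vc}) and fix $g$ and $w$. For $A\sim\pi$, put $\Delta=\|A^Tg-w\|$ and
\begin{align*}
F_r=\E\,\kappa(\Delta/r),\qquad V_r=\E\min\{1,r/\Delta\}.
\end{align*}
Given $A$, the residual $z=\zeta(g^Ty-w^Tx)$ has the law of $\Delta\xi$. Hence $\E\psi(z/r)=F_r$ and $P(|z|\le tr)\le(1+t)V_r$. We also have
\begin{align*}
\psi(z/r)=-\int_0^\infty\psi'(t)\,\mathbf{1}\{|z|\le tr\}\,dt,
\end{align*}
and each set $\{|z|\le tr\}$ is an intersection of two half-spaces. Therefore (\ref{eqn:vc}) gives
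\begin{align}\label{eqn:dev}
|\hat F_r(g,w)-F_r|\le K\sqrt{\chi V_r}+K\chi.
\end{align}

(i) Let $a(r)=\mathbb{P}(\Delta\le r)$. Since $\delta\le r_0/2$ and $\pi$ is exciting, $a(r_0)\ge1/M$. Choose $r\in\mathcal{R}$ that maximizes $a(r)/\sqrt r$, and write $a=a(r)$. Then $a\ge\tau_r$, and $a(2^jr)\le2^{j/2}a$ whenever $2^jr\in\mathcal{R}$. The largest scale exceeds $\eta/2$. Splitting the range of $\Delta$ at the scales $2^jr$ gives
\begin{align*}
V_r\le a+\sum_{j\ge1}2^{1-j}2^{j/2}a+\frac{2r}{\eta}\le6a+\frac{2r}{\eta}.
\end{align*}
By (\ref{eqn:chi}), the right-hand side of (\ref{eqn:dev}) is at most $(\sqrt{0.06}+\sqrt{0.02}+0.01)a<a/2$. Since $\kappa\ge0$ and $\kappa\ge1$ on $[0,1]$, we have $F_r\ge a$. Thus $\hat F_r(g,w)\ge a/2\ge\tau_r/2$, and $w\in W_g$.

(ii) Now $\Delta>R\eta$ almost surely. For every $r\in\mathcal{R}$, this gives $F_r\le1/(8M)\le\tau_r/8$ and $V_r\le r/\eta$. By (\ref{eqn:chi}) and (\ref{eqn:dev}), $\hat F_r(g,w)\le(0.125+0.1+0.01)\tau_r<\tau_r/2$. Hence $w\notin W_g$. $\Box$

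\end{document}
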